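# Throttled dynamic consensus: prescribed convergence time on ideal links, minimax error order in delay and network size on delayed links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the distributed computation of the average of $N$ time-varying signals and its first $m$ derivatives over a fixed, connected, undirected network. The agents know a bound $N_{\max}\ge N$ and a bound $L$ on the disagreement of the $(m+1)$-th derivatives. We propose a protocol with explicit gains which, on ideal links, is exact after any prescribed time $T_c$, from every initial state and without a timer. The same protocol tolerates time-varying delays with any unknown bound $\tau$, provided that links are lossless, order preserving and stamped with a common clock. With $10N_{\max}(m+3)$ numbers per message, the error in the $\mu$-th derivative settles below $C_mL(N_{\max}\tau)^{m+1-\mu}$. No deterministic algorithm has a better worst-case order. The settling time exceeds $T_c$ by a term which is logarithmic in the initial error and vanishes with $\tau$. With $2m+6$ numbers per message, the error bound remains polynomial in $N_{\max}$. The result is applied to multi-leader formation tracking.

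**Keywords:** Dynamic consensus; Prescribed-time convergence; Communication delays; Formation control.

## I. Introduction

Many tasks in multi-agent systems require every agent to track a quantity that no single agent measures. Dynamic consensus covers the case in which this quantity is an average of local signals. For example, in herding and escorting, follower robots keep a formation around the geometric center of several leaders. A follower with dynamics of order $m$ needs this center and $m$ of its derivatives, often before a deadline.

Sliding modes make exact tracking possible, both at first order [5], [6] and at arbitrary order through the EDCHO family [2]–[4]. Aldana-López, Gómez-Gutiérrez, Aragüés and Sagüés [1, Theorem 1] prescribe the convergence time by modulating the signals so that the network starts at consensus. Their theorem requires zero initial states, a shared timer, bounds on all derivatives of orders $0,\dots,m+1$, and graph-dependent gains with no closed form. It also assumes ideal links, and delays are left there as future work.

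Fixed-time feedback [7] is the usual way to make a deadline independent of the initial state. However, its gain grows with the error, so a delay can destabilize it. On the other hand, the linear protocols analyzed in [8], [9] tolerate delays which are small or known, but they are not exact.

To reconcile these requirements, we propose to *throttle* a fixed-time protocol. An agent stops correcting when the corrections that nearby agents may not have seen reach a fixed fraction of the error it observes. This leads to two contributions.

1. On ideal links, we obtain the conclusion of [1, Theorem 1] with explicit gains, arbitrary initial states, no timer, and bounds only on the network size and the highest derivative.
2. On lossless, order-preserving, time-stamped links, the same protocol is stable for every bounded delay, with an explicit error bound. With suitable multi-hop weights, this bound matches a lower bound in the delay and in the network size simultaneously.

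The price is communication: the protocol shares at least $2m+6$ numbers ($2m+2$ on ideal links), whereas [1] shares one.

### A. Notation

For $x,x'\in\mathbb R^N$, let $\langle x,x'\rangle=\frac1N\sum_ix_ix_i'$ and $\|x\|=\langle x,x\rangle^{1/2}$. Note the normalization. The vector of ones is $\mathbb 1$, and $\Pi=\mathbb 1\mathbb 1^T/N$. The set-valued sign and step functions are $\mathrm{Sign}$ and $\mathrm{Step}$, with $\mathrm{Sign}(0)=[-1,1]$ and $\mathrm{Step}(0)=[0,1]$. We write $r_+=\max(r,0)$, $0^0=1$ and $n_\mu=m+1-\mu$.

## II. Problem statement

Consider $2\le N\le N_{\max}$ agents on a fixed, connected, undirected graph $\mathcal G$ of diameter $D$. Agent $i$ has neighbors $\mathcal N_i$ and knows their degrees. It has access to a signal $s_i(t)$ and its first $m\ge0$ derivatives. It must produce estimates $y_{i,\mu}$ of $\bar s^{(\mu)}$ for $0\le\mu\le m$, where $\bar s=\frac1N\sum_is_i$.

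**Assumption 1.** Each $s_i^{(m)}$ is locally absolutely continuous, and $|s_i^{(m+1)}-\bar s^{(m+1)}|\le L$ almost everywhere, for a known $L>0$.

**Assumption 2.** For each $j\in\mathcal N_i$ there is a continuous nondecreasing $h_{ij}:\mathbb R\to\mathbb R$ with $t-\tau\le h_{ij}(t)\le t$. At time $t$, agent $i$ holds everything that $j$ sent during $[0,h_{ij}(t)]$, stamped with a common clock. The bound $\tau\ge0$ is unknown.

Delays may thus differ between links and directions, and they may vanish or vary in time. Links are *ideal* if $\tau=0$ and no errors affect the messages.

## III. Throttled Dynamic Consensus

Let $M$ be the lazy Metropolis matrix [10]: $M_{ij}=1/(2\max(|\mathcal N_i|,|\mathcal N_j|))$ for neighbors, the other off-diagonal entries are zero, and the rows sum to one.

**Definition 1.** Let $K\ge1$ and $\gamma\in(0,1]$. A $(K,\gamma)$-*mixing matrix* is a matrix $W=p(M)$ with nonnegative entries whose eigenvalues on $\mathbb 1^\perp$ lie in $[0,1-\gamma]$. Here $p$ is a polynomial of degree at most $K$ with $p(1)=1$. We set $\chi=(N\max_{ij}W_{ij})^{1/2}\in[1,\sqrt N]$.

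**Proposition 1.** $W=M$ is a $(1,1/(12N_{\max}^2))$-mixing matrix. Moreover, there is a $(K,1/2)$-mixing matrix with $\chi\le\sqrt{3/2}$ in each of the following cases, and $p$ depends only on the listed parameters.

(a) $K=5N_{\max}$, for every $\mathcal G$.

(b) $K=\lceil2/\sqrt{\gamma_M}\rceil\lceil\log_4(2N_{\max})\rceil$, if $M$ has spectral gap at least $\gamma_M$.

(c) $K=c_dq$, if $\mathcal G$ is the torus $\mathbb Z_q^d$ with $q\ge3$, where $c_d$ depends only on $d$.

*Proof.* See Appendix A. ∎

Fix a mixing matrix and let $Q=I-W$. Agent $i$ has states $z_{i,0},\dots,z_{i,m}$. Stacking over the agents, define

$$Y_\mu=s^{(\mu)}-Qz_\mu,\qquad G_\mu=QY_\mu. \tag{1}$$

The mean of $Y_\mu$ is $\bar s^{(\mu)}$ for every $z_\mu$. This way of avoiding initialization is borrowed from robust dynamic consensus [6].

To keep track of delays, the agents compute the stamps

$$h_i^0(t)=t,\qquad h_i^{k+1}(t)=\min\Big\{h_i^k(t),\ \min_{j\in\mathcal N_i}h_j^k(h_{ij}(t))\Big\},$$

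and set $a_i=h_i^{2K}$ and $c_i=h_i^{4K}$. A negative stamp means that data have not arrived yet, and its value is not needed.

Each multiplication by $M$ takes one exchange between neighbors. Hence, by forwarding the intermediate results of Horner's rule, agent $i$ knows $Y_{i,\mu}(r)$ and $G_{i,\mu}(r)$ for $0\le r\le a_i(t)$. It broadcasts $2K(m+1)$ signals and $4K$ stamps, which is $2K(m+3)$ numbers in total. There is no algebraic loop, even when $\tau=0$.

With $g_{i,\mu}(t)=G_{i,\mu}(a_i(t))$ and $z_{i,m+1}=0$, the protocol is

$$
\begin{aligned}
\dot z_{i,\mu}&=z_{i,\mu+1}+u_{i,\mu},\qquad u_{i,\mu}\in v_{i,\mu}\,\mathrm{Sign}(g_{i,\mu}),\\
v_{i,\mu}&\in\varphi_\mu(|g_{i,\mu}|)\ \mathrm{Step}\Big(|g_{i,\mu}|-64\int_{c_i(t)}^tv_{i,\mu}(r)\,dr\Big),\\
\varphi_\mu(g)&=\alpha L^{1/n_\mu}g^{1-1/n_\mu}+\beta L^{-1/n_\mu}g^{1+1/n_\mu}.
\end{aligned}\tag{2}
$$

The step function is the throttle. The outputs are

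$$y_{i,\mu}(t)=s_i^{(\mu)}(t)+\sum_{\nu=\mu}^m\frac{(t-a_i(t))^{\nu-\mu}}{(\nu-\mu)!}\big(Y_{i,\nu}-G_{i,\nu}-s_i^{(\nu)}\big)(a_i(t)). \tag{3}$$

While $a_i(t)<0$, we set $g_{i,\mu}=u_{i,\mu}=v_{i,\mu}=0$ and $y_{i,\mu}=s_i^{(\mu)}$. A solution consists of a locally absolutely continuous $z$ and measurable $u,v$ satisfying (2) almost everywhere.

To account for rounding and channel noise, the values of $Y_{i,\mu}$ and $G_{i,\mu}$ used in (2)–(3) may differ from (1) by measurable errors of size at most $L\eta^{n_\mu}$. The level $\eta\ge0$ is unknown, and the stamps are exact.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $W$ be a $(K,\gamma)$-mixing matrix. Given any $T_c>0$, choose

$$\alpha=\frac{64\sqrt{N_{\max}}}{\gamma^2},\qquad\beta=\frac{80(m+1)^2}{\gamma^3T_c^2}. \tag{4}$$

For an arbitrary initial state $z(0)$, define

$$\Lambda=\frac{72000K\tau}{\gamma^2}+20\eta(\alpha+8\beta\eta^2),\qquad\rho_0=\max_\mu\Big(\frac{\|Y_\mu(0)-\bar s^{(\mu)}(0)\mathbb 1\|}{L}\Big)^{1/n_\mu}.$$

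Then solutions exist on $[0,\infty)$, and each of them satisfies, for all $i$ and $\mu$,

$$|y_{i,\mu}(t)-\bar s^{(\mu)}(t)|\le\chi L\Lambda^{m+1-\mu},\qquad\forall t\ge T:=T_c+(m+1)\Lambda\ln\Big(e+\frac{\rho_0}\Lambda\Big), \tag{5}$$

where $T=T_c$ if $\Lambda=0$. In particular, on ideal links $y_{i,\mu}(t)=\bar s^{(\mu)}(t)$ for all $t\ge T_c$.

*Proof.* See Appendix B. ∎

**Remark 1.** On ideal links $a_i(t)=c_i(t)=t$, so (2) is time invariant and uses no clock. Any instant can then serve as the initial one. For example, exactness returns within $T_c$ after a jump in the signals or a corruption of the states.

Under the hypotheses of [1], the deadline is kept for every delay.

**Corollary 1.** Let Assumption 2 hold, and let Assumption 1 hold with bound $L_{m+1}$. Suppose also that $|s_i^{(\nu)}-\bar s^{(\nu)}|\le L_\nu$ on $[0,T_c]$ for $\nu\le m$. Let $\kappa\in\mathcal C^{m+1}$ vanish at $0$ with its first $m$ derivatives and equal $1$ on $[1,\infty)$. Run (1)–(4) from $z(0)=0$ on the signals $\kappa(t/T_c)s_i(t)$, with

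$$L=\sum_{\nu=0}^{m+1}\binom{m+1}\nu\frac{L_\nu\max|\kappa^{(m+1-\nu)}|}{T_c^{m+1-\nu}}.$$

Then the error bound in (5) holds for all $t\ge T_c$.

*Proof.* By Leibniz's rule, the modulated signals satisfy Assumption 1 with this $L$. They give $\rho_0=0$ and coincide with $s_i$ for $t\ge T_c$. Step 5 of Appendix B gives the bound whenever $a_i(t)\ge0$. Otherwise $t<2K\tau$, and Taylor's formula bounds the error by $Lt^{n_\mu}\le L\Lambda^{n_\mu}$. ∎

The next result limits what any algorithm can achieve.

**Theorem 2.** Let $h_{ij}(t)=t-\tau$ on every link. Consider any deterministic causal algorithm, possibly using identifiers, unlimited messages and knowledge of $\mathcal G$ and $\tau$. For each $t\ge D\tau$ and each $\mu$, there are an agent $i$ and signals satisfying Assumption 1, with $s_j^{(\nu)}(0)=0$ for $\nu\le m$, such that

$$|y_{i,\mu}(t)-\bar s^{(\mu)}(t)|\ge\frac L{n_\mu!}\Big(\frac{D\tau}2\Big)^{n_\mu}.$$

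*Proof.* See Appendix C. ∎

**Corollary 2.** Let $\eta=0$. Over all connected graphs with at most $N_{\max}$ nodes, and all signals and delays allowed by Assumptions 1 and 2, the least worst-case error after the transient has order $L(N_{\max}\tau)^{m+1-\mu}$, up to factors depending only on $m$. One protocol attains this order for all $\tau\ge0$.

*Proof.* Use Theorem 1 with Proposition 1(a), and Theorem 2 on the path with $N_{\max}$ nodes. ∎

## IV. Multi-leader formation tracking

### A. Distributed virtual observer

Suppose that $N_L\ge1$ agents are leaders, whose positions $\mathbf p_i\in\mathbb R^3$ have geometric center $\bar{\mathbf p}$. We use the ratio construction of [1]. Three blocks of order $m$ process the coordinates of a signal equal to $\mathbf p_i$ at leaders and to $0$ at followers, with outputs $\mathbf y_{i,\mu}$. A fourth block, of order $0$ and with $L=1$, processes a label equal to $1$ at leaders and to $0$ at followers, with output $l_i$. The estimates are

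$$\hat{\mathbf p}_{i,\mu}=\mathbf y_{i,\mu}/\max(l_i,1/N_{\max}).$$

**Theorem 3.** Let Assumption 2 hold, let $\eta=0$, and design the blocks as in Theorem 1. Let the leader trajectories be $\mathcal C^{m+1}$ with $\|\mathbf p_i^{(m+1)}\|_\infty\le L/2$. Then, for all initial states,

$$\limsup_{t\to\infty}\|\hat{\mathbf p}_{i,\mu}-\bar{\mathbf p}^{(\mu)}\|_\infty\le(N/N_L)\chi L\Lambda^{n_\mu}.$$

If $\tau=0$, then $\hat{\mathbf p}_{i,\mu}=\bar{\mathbf p}^{(\mu)}$ for all $t\ge T_c$.

*Proof.* See Appendix D. ∎

### B. Formation tracking

Let each follower obey $\mathbf p_i^{(m)}=\mathbf u_i$ with $m\ge1$, and let $\mathbf d_i$ be its desired displacement from $\bar{\mathbf p}$. Take a Hurwitz polynomial $\zeta^m+\sum_{\mu<m}k_\mu\zeta^\mu$ and apply the controller of [1],

$$\mathbf u_i=\hat{\mathbf p}_{i,m}+k_0\mathbf d_i-\sum_{\mu<m}k_\mu(\mathbf p_i^{(\mu)}-\hat{\mathbf p}_{i,\mu}).$$

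**Corollary 3.** Under the hypotheses of Theorem 3, the error $\mathbf e_i=\mathbf p_i-\bar{\mathbf p}-\mathbf d_i$ satisfies $\limsup_{t\to\infty}\|\mathbf e_i\|_\infty\le C(N/N_L)\chi L\sum_{n=1}^{m+1}\Lambda^n$, where $C$ depends only on the gains $k_\mu$.

*Proof.* With $k_m=1$, we have $\sum_{\mu\le m}k_\mu\mathbf e_i^{(\mu)}=\sum_{\mu\le m}k_\mu(\hat{\mathbf p}_{i,\mu}-\bar{\mathbf p}^{(\mu)})$. This is an exponentially stable linear system. Its input is locally bounded, and ultimately bounded by Theorem 3. ∎

## V. Analytical examples

### A. An uncompensated delay

Take the protocol of [1] with $m=0$ and two agents, fed with delayed data. For some gain $k>0$, it reads

$$\dot x_i=k\,\mathrm{sign}(y_i(t)-y_j(t-\tau)),\qquad y_i=\kappa(t/T_c)s_i-x_i.$$

The signals $s_1=s_2=2kt$ are admissible, since they do not disagree at all. Along a symmetric solution, $\dot y_i\ge k$ for $t\ge T_c$. Thus, if $\tau>0$, then $\dot x_i=k$ for $t\ge T_c+\tau$, and the error diverges however small the delay is.

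### B. Expanders and tori

Let $N_{\max}=N$ and $\eta=0$. For graphs of bounded degree with a known uniform spectral gap, $D$ is at least of order $\log N$, and Proposition 1(b) gives $K=O(\log N)=O(D)$. For tori of fixed dimension $d$, Proposition 1(c) gives $K=O(N^{1/d})=O(D)$.

In both families, Theorems 1 and 2 match up to factors independent of $N$, $L$ and $\tau$. The optimal error therefore has order $L(D\tau)^{m+1-\mu}$. For fixed $m$, it is attained with $O(\log N)$ and $O(N^{1/d})$ numbers per message, respectively.

## VI. Comparison with related works

The closest result is [1, Theorem 1], discussed above. REDCHO [3] removes the initialization of EDCHO, and [4] proves its global convergence and gives a numerical gain design. In these works, convergence from arbitrary states is asymptotic and uses a bound involving lower derivatives. These protocols share a single scalar, an advantage which (2) does not retain.

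Regarding delays, [8] finds the admissible range of a constant delay for a linear protocol, and [9] compensates delays which are fixed and known. The power $\tau^{m+1-\mu}$ is familiar from homogeneous sliding modes [11], and accuracy bounds for a single leader under sampling appear in [12]. Theorem 1 obtains this power together with fixed-time feedback, for every initial state and delay bound, and with optimal dependence on the network size.

Flooding would also give an error of order $L(N\tau)^{m+1-\mu}$, as would finite-time consensus by minimal polynomials [13] applied to stamped data. The first needs identifiers. The second needs the exact spectrum, or rank tests which are discontinuous in the data. Protocol (2) needs neither and tolerates errors.

Several ingredients have earlier origins. The throttle is related to the delay-adaptive step sizes of [14], which limit the sum of the step sizes over a delay window. Here the distance traveled is limited instead, which accommodates discontinuous and superlinear feedback. The stamps play the role of a synchronizer [15]. Polynomial acceleration of consensus appears in [16], and averaging in time linear in $N$ appears in [10].

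## VII. Conclusion

A throttled dynamic consensus protocol was presented for fixed, connected, undirected networks. On ideal links it meets any deadline from any initial state. On time-stamped links with unknown delays, its multi-hop version attains the minimax error order in delay and network size. The constants are conservative, and the logarithmic term in (5) is not claimed to be necessary. It remains open whether a protocol of this type can attain the same order with a message size independent of $N$.

## Appendix

### A. Examples of mixing matrices

The matrix $M$ is symmetric and stochastic with $M_{ii}\ge1/2$, so its spectrum lies in $[0,1]$. A node is adjacent to at most three nodes of a shortest path. Hence the degrees along such a path sum to at most $3N$, and the values $1/M_{jk}$ along it sum to at most $12N$.

If $x\perp\mathbb 1$, then for each $i$ there is $j$ with $x_ix_j\le0$. By Cauchy–Schwarz along a shortest path,

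$$x_i^2\le(x_i-x_j)^2\le12N\,x^T(I-M)x.$$

Summing over $i$ shows that the spectral gap is at least $1/(12N^2)$, which proves the first claim. Taking for $x$ the $i$-th column of the pseudoinverse $(I-M)^\dagger$ gives $x_i^2\le12Nx_i$. Thus $(I-M)^\dagger_{ii}\le12N$.

Now let $p_k$ be the Fejér polynomial of degree $k$, defined by

$$p_k(\cos^2\omega)=\frac{\sin^2((k+1)\omega)}{(k+1)^2\sin^2\omega}.$$

It satisfies $p_k(1)=1$ and $0\le p_k(\zeta)\le1/(k^2(1-\zeta))$ on $[0,1)$. Take $W=p_k(M)^l$, so that $K=kl$ and $W-\Pi$ is positive semidefinite.

It suffices to bound the diagonal of $W-\Pi$ by $1/(2N)$. Indeed, all entries of $W$ then lie in $[1/(2N),3/(2N)]$, and the eigenvalues of $W-\Pi$ are bounded by its trace, which is at most $1/2$.

(a) For $k=5N_{\max}$ and $l=1$, we have $W-\Pi\preceq(I-M)^\dagger/k^2$. The diagonal is at most $12/(25N)$.

(b) For $k=\lceil2/\sqrt{\gamma_M}\rceil$ and $l=\lceil\log_4(2N_{\max})\rceil$, the eigenvalues of $W-\Pi$ are at most $4^{-l}\le1/(2N)$.

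(c) The eigenvalues of $I-M$ are $\frac1d\sum_{j=1}^d\sin^2(\pi\xi_j/q)\ge4|\xi|^2/(dq^2)$, for integer vectors $\xi\in(-q/2,q/2]^d$. With $l=d$,

$$\operatorname{tr}(W-\Pi)\le\Big(\frac{dq^2}{4k^2}\Big)^d\sum_{\xi\in\mathbb Z^d\setminus\{0\}}|\xi|^{-2d}.$$

The series converges, so the trace is at most $1/2$ when $k/q$ is a large integer depending only on $d$. The diagonal is constant by symmetry. ∎

### B. Proof of Theorem 1

Let $\Delta=4K\tau$ and

$$\lambda=\Lambda/5=3600\Delta/\gamma^2+4\eta(\alpha+8\beta\eta^2).$$

By induction, $h_i^k$ is nondecreasing in $t$ and $t-k\tau\le h_i^k(t)\le t$. Also $h_i^{k+1}\le h_j^k$ for $j\in\mathcal N_i\cup\{i\}$. Hence

$$a_i(t)\ge t-\Delta/2,\qquad t-\Delta\le c_j(t)\le a_i(t)\quad\text{if }\operatorname{dist}(i,j)\le2K. \tag{6}$$

Let $x_\mu=Y_\mu-\bar s^{(\mu)}\mathbb 1$ for $\mu\le m$, and $x_{m+1}=s^{(m+1)}-\bar s^{(m+1)}\mathbb 1$. Then

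$$x_\mu\perp\mathbb 1,\qquad\dot x_\mu=x_{\mu+1}-Qu_\mu,\qquad G_\mu=Qx_\mu,\qquad\|x_{m+1}\|\le L.$$

On $\mathbb 1^\perp$ we have $\gamma\|x\|\le\|Qx\|\le\|x\|$. The absolute row sums of $Q$ are at most $2$. So the symmetric matrix $H_{ij}=|(Q^2)_{ij}|$ has row sums at most $4$, and it vanishes when $\operatorname{dist}(i,j)>2K$.

Consider a solution on a bounded interval $[0,t_f]$, where $u$ and $v$ are necessarily essentially bounded. Pointwise statements are meant almost everywhere. In Steps 1–3 we fix $\mu$, drop this index, and write $w=x_{\mu+1}$, $n=n_\mu$ and $\varepsilon=L\eta^n$. We extend $w$ by zero to negative times.

**Step 1: motion on short intervals.** Define

$$U_i(t)=\int_{c_i(t)}^tv_i,\qquad P_i=g_iu_i=|g_i|v_i,\qquad P=\frac1N\sum_iP_i.$$

The throttle gives $P_i\ge64U_iv_i$. If $I=[r,r']$ and $c_j(r')\le r$, then $U_j(t)\ge\int_r^tv_j$ for $t\in I$. Integration yields

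$$\Big(\int_Iv_j\Big)^2\le\frac1{32}\int_IP_j. \tag{7}$$

Next, $|\dot G_i|\le f_i:=|(Qw)_i|+\sum_jH_{ij}v_j$. Call $I=[r,r']$ *$i$-short* if $a_i(r')\le r$. Subintervals of an $i$-short interval are $i$-short. By (6), such an interval has length at most $\Delta/2$, and (7) holds on it for all $j$ within $2K$ hops of $i$. Cauchy–Schwarz then gives

$$\Big(\int_If_i\Big)^2\le\Delta\int_I(Qw)_i^2+8\sum_jH_{ij}\Big(\int_Iv_j\Big)^2\le\int_IF_i, \tag{8}$$

where $F_i=\Delta(Qw)_i^2+\frac14\sum_jH_{ij}P_j$. The mean of the $F_i$ is at most $F:=\Delta\|w\|^2+P$.

Define $J(t)=\int_{t-\Delta}^tF$ and $E_i(t)=\int_{a_i(t)}^tf_i$. Since $[a_i(t),t]$ is $i$-short,

$$\|E\|^2\le J,\qquad|G_i(t)-g_i(t)|\le E_i(t)+\varepsilon\quad\text{if }a_i(t)\ge0. \tag{9}$$

**Step 2: the cost of outdated data.** We claim that, for $0\le t\le t'\le t_f$,

$$\int_t^{t'}\langle v,E\rangle\le\frac14\int_t^{t'}P+\frac18\int_{t-\Delta}^{t'}F. \tag{10}$$

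Fix $i$ and $\delta>0$. Let $r_0=t'$, $r_{k+1}=\min\{a_i(r_k),r_k-\delta\}$ and $I_k=[r_{k+1},r_k]$. Each $I_k$ is $i$-short or has length $\delta$. Put

$$A_k=\int_{I_k\cap[t,t']}v_i,\qquad B_k=\int_{I_k\cap[t-\Delta,t']}f_i.$$

For $r\in I_k\cap[t,t']$ we have $a_i(r)\ge\max(r_{k+2},t-\Delta)$, so $E_i(r)\le B_k+B_{k+1}$. Therefore

$$\int_t^{t'}v_iE_i\le\sum_kA_k(B_k+B_{k+1})\le2\Big(\sum_kA_k^2\Big)^{1/2}\Big(\sum_kB_k^2\Big)^{1/2}\le8\sum_kA_k^2+\frac18\sum_kB_k^2.$$

Use (7) and (8) on the short intervals, and Cauchy–Schwarz on those of length $\delta$. This gives

$$\sum_kA_k^2\le\int_t^{t'}\Big(\frac{P_i}{32}+\delta v_i^2\Big),\qquad\sum_kB_k^2\le\int_{t-\Delta}^{t'}(F_i+\delta f_i^2).$$

Letting $\delta\to0$ and averaging over $i$ proves (10).

**Step 3: a Lyapunov functional.** Following the idea of available storage [17], define

$$S(t)=\max_{t'\in[t,t_f]}\int_t^{t'}\Big(\langle v,E\rangle-\frac P4-\frac F8\Big),\qquad Z(t)=\int_{t-\Delta}^t\frac{r-t+\Delta}\Delta F(r)\,dr.$$

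If $\Delta=0$, read $Z$ and $J/\Delta$ as zero. In all cases $0\le Z\le J$ and $\dot Z\le F-J/\Delta$.

By (10), $0\le S\le J/8$. If $\Psi$ is a primitive of the integrand of $S$, then $S+\Psi=\max_{[t,t_f]}\Psi$ is Lipschitz and nonincreasing. Hence $\dot S\le-\langle v,E\rangle+P/4+F/8$.

Separating the cases $|g_i|\ge8\varepsilon$ and $|g_i|<8\varepsilon$ shows that $\varepsilon v_i\le P_i/8+\varepsilon\varphi(8\varepsilon)$. Using (9), and $u_i=v_i=0$ when $a_i<0$, we obtain

$$\frac{d}{dt}\frac{\|x\|^2}2=\langle x,w\rangle-\langle G,u\rangle\le\|x\|\|w\|-\frac78P+\langle v,E\rangle+\varepsilon\varphi(8\varepsilon).$$

Define $R\ge0$ by $R^2=\|x\|^2+2S+Z/2$. Then $\|x\|\le R\le\|x\|+\sqrt J$, and $R(0)=\|x(0)\|$ because $J(0)=0$. Adding the derivative bounds yields

$$\frac d{dt}\frac{R^2}2\le R\|w\|+\frac38\Delta\|w\|^2+\varepsilon\varphi(8\varepsilon)-\frac14\Big(P+\frac J\Delta\Big). \tag{11}$$

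To estimate the last term, let

$$\varrho=(R/L)^{1/n},\qquad b=\frac{\beta\gamma^3}{32}=\frac{5(m+1)^2}{2T_c^2},\qquad\psi(\varrho)=\min\{4+b\varrho^2,\ \varrho/\lambda\},$$

with $\varrho/0=\infty$. We claim that

$$\frac14\Big(P+\frac J\Delta\Big)\ge\frac{R^2}\varrho\psi(\varrho)\qquad\text{if }t\ge\Delta,\ R>0,\ \varepsilon\le\frac{\gamma R}{30}. \tag{12}$$

Let $g_i^\circ=g_i$ if $|g_i|>64U_i$, and $g_i^\circ=0$ otherwise. In the latter case, (7) on $[c_i(t),t]$ gives $g_i^2\le128\int_{t-\Delta}^tP_i$. Thus $\|g-g^\circ\|^2\le128J$, and by (9),

$$\gamma R\le\|G\|+\sqrt J\le\|g^\circ\|+14\sqrt J+\varepsilon.$$

Consequently, $\sqrt J\ge\gamma R/30$ or $\|g^\circ\|\ge\gamma R/2$.

In the first case, $\Delta>0$ and $J/(4\Delta)\ge\gamma^2R^2/(3600\Delta)\ge R^2/\lambda$.

In the second case, we use that $v_i=\varphi(|g_i|)$ wherever $g_i^\circ\ne0$. The bound $|g_i^\circ|\le\sqrt N\|g^\circ\|$ and Jensen's inequality give, respectively,

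$$\frac1N\sum_i|g_i^\circ|^{2-1/n}\ge\frac{\|g^\circ\|^{2-1/n}}{\sqrt N},\qquad\frac1N\sum_i|g_i^\circ|^{2+1/n}\ge\|g^\circ\|^{2+1/n}.$$

Hence, by (4),

$$\frac P4\ge R^2\Big(\frac{\alpha\gamma^2}{16\sqrt N\varrho}+\frac{\beta\gamma^3\varrho}{32}\Big)\ge\frac{R^2}\varrho(4+b\varrho^2).$$

This proves (12).

**Step 4: combining the orders.** Restore the index $\mu$ and let $\rho=\max_\mu(R_\mu/L)^{1/n_\mu}$, so that $\rho(0)=\rho_0$. Where it is positive, $\rho$ is locally Lipschitz, and its derivative equals that of any maximizing term almost everywhere.

Suppose that $\rho>4\lambda$ and take a maximizing $\mu$. Then $R=L\rho^n$ and $\|w\|\le L\rho^{n-1}=R/\rho$. The latter follows from $\|w\|\le R_{\mu+1}$ if $\mu<m$, and from Assumption 1 if $\mu=m$. Moreover,

$$\frac\varepsilon R\le\frac\eta\rho\le\frac1{16\alpha}\le\frac\gamma{30},\qquad\varepsilon\varphi(8\varepsilon)\le8L^2\eta^{2n-1}(\alpha+8\beta\eta^2).$$

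Multiply (11) by $\rho/R^2$. The left side becomes $n\dot\rho$, and the first three terms on the right add up to at most

$$1+\frac{3\Delta}{8\rho}+\frac{8\eta(\alpha+8\beta\eta^2)}\rho\le2.$$

Since $\psi(\rho)\ge4$, (12) shows that, whenever $\rho>4\lambda$,

$$\dot\rho\le2\quad(t\ge0),\qquad\dot\rho\le-\frac{\psi(\rho)}{2(m+1)}\quad(t\ge\Delta). \tag{13}$$

It follows that $\rho(t)\le\max(\rho_0,4\lambda)+2\Delta\le\rho_0+\Lambda$ at all times. After time $\Delta$, the set $\{\rho\le4\lambda\}$ cannot be left, and it is reached within an additional time

$$
\begin{aligned}
2(m+1)\int_{4\lambda}^{\rho_0+\Lambda}\frac{d\rho}{\psi(\rho)}
&\le2(m+1)\Big(\frac\pi{4\sqrt b}+\lambda\ln\frac{\rho_0+\Lambda}{4\lambda}\Big)\\
&\le\frac{\pi T_c}{\sqrt{10}}+\frac{(m+1)\Lambda}2\ln\Big(e+\frac{\rho_0}\Lambda\Big).
\end{aligned}
$$

The logarithmic terms are absent if $\Lambda=0$. Since $\pi<\sqrt{10}$ and $2\Delta\le\Lambda/2$, we conclude that $\rho(t)\le4\lambda$ for $t\ge T-\Delta$. None of these bounds depends on $t_f$.

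**Step 5: the outputs.** Suppose that $a=a_i(t)\ge0$ and $\rho(a)\le4\lambda+2\Delta$. By Step 4, this holds for all $t\ge T$. If $\rho_0=0$, it holds as soon as $a\ge0$.

We have $Y_\nu-G_\nu=\bar s^{(\nu)}\mathbb 1+Wx_\nu$, and Jensen's inequality gives $|(Wx_\nu)_i|\le\chi\|x_\nu\|$. Including the errors, the value of $(Y_{i,\nu}-G_{i,\nu})(a)$ used in (3) differs from $\bar s^{(\nu)}(a)$ by at most

$$\chi L\rho(a)^{n_\nu}+2L\eta^{n_\nu}\le\chi L(\rho(a)+2\eta)^{n_\nu}.$$

The remaining part of $y_{i,\mu}-\bar s^{(\mu)}$ is the Taylor remainder of $(s_i-\bar s)^{(\mu)}$ between $a$ and $t$. It is at most $L\Delta^n/n!$, where $n=n_\mu$. Therefore

$$|y_{i,\mu}-\bar s^{(\mu)}|\le\chi L\sum_{j=0}^n\frac{\Delta^j}{j!}(\rho(a)+2\eta)^{n-j}\le\chi L(4\lambda+3\Delta+2\eta)^n\le\chi L\Lambda^n.$$

**Step 6: existence.** Replace $\varphi_\mu$ by $\min(\varphi_\mu,\bar\varphi)$ for a constant $\bar\varphi>0$. The pairs $(u,v)$ with $|u_{i,\mu}|\le v_{i,\mu}\le\bar\varphi$ form a convex, weakly compact, weakly metrizable subset of $L^2[0,t_f]$. Each pair determines $z$, $g$ and $U$. Map it to the set of pairs which satisfy the inclusions in (2) for these $g$ and $U$. This set is nonempty and convex.

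Weak convergence of $(u,v)$ implies uniform convergence of $g$ and $U$. The pointwise constraints are upper semicontinuous with compact convex values, so Mazur's lemma shows that the map has a weakly closed graph. By the Kakutani–Fan–Glicksberg theorem [18], a closed-graph map with nonempty convex values from a compact convex subset of a locally convex Hausdorff space to itself has a fixed point. Thus the truncated protocol has a solution.

Inequality (11) and the first bound in (13) use only the relations $|u_i|\le v_i\le\varphi(|g_i|)$ and $g_iu_i=|g_i|v_i\ge64U_iv_i$, which survive truncation. Hence $\rho\le\max(\rho_0,4\lambda)+2t_f$, and $g$ is bounded independently of $\bar\varphi$. For large $\bar\varphi$ the truncation is therefore inactive. The same argument, with the past held fixed, extends any solution from $[0,t_f]$ to $[0,t_f+1]$. ∎

### C. Proof of Theorem 2

Fix an agent $i$ and consider the two families of signals

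$$s_j^\pm(r)=\pm\frac L{(m+1)!}\big(r-t+\tau\operatorname{dist}(i,j)\big)_+^{m+1}.$$

Within each family, the $(m+1)$-th derivatives lie in an interval of length $L$, so Assumption 1 holds. The initial values vanish because $t\ge D\tau$.

The output $y_{i,\mu}(t)$ depends on $s_j,\dots,s_j^{(m)}$ only up to time $t-\tau\operatorname{dist}(i,j)$, and both families vanish until then. The output is thus the same for both families. For one of them, with $n=n_\mu$, the error is at least

$$\frac{L\tau^n}{N\,n!}\sum_j\operatorname{dist}(i,j)^n.$$

Now take $i,i'$ at distance $D$. By the triangle inequality and convexity, $\operatorname{dist}(i,j)^n+\operatorname{dist}(i',j)^n\ge2(D/2)^n$ for every $j$. Hence the claimed bound holds at $i$ or at $i'$. ∎

### D. Proof of Theorem 3

The position signals satisfy Assumption 1 and have average $(N_L/N)\bar{\mathbf p}$. The labels have average $N_L/N\ge1/N_{\max}$. If $\tau=0$, Theorem 1 makes all four blocks exact from $T_c$, which gives the last claim.

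Let $\tau>0$. In the label block, $w=0$ and $\varepsilon=0$. Thus (11) and (12) give

$$\dot\rho\le-\psi(\rho)\le-\min(4\sqrt b,1/\lambda)\rho$$

whenever $\rho>0$ and $t\ge\Delta$. The Taylor remainder in Step 5 is zero for constant labels, so $\max(l_i,1/N_{\max})\to N_L/N$ exponentially. Since $\bar{\mathbf p}^{(\mu)}$ grows at most polynomially, the label error makes a vanishing contribution to the ratio. The bound then follows from (5) applied to the position blocks. ∎
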